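# A short proof of the sharp membership criterion for symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lourenço, Fukuda and Fukushima proved a test for membership in a symmetric cone that also determines the rank of the tested element. It explains why the second order sufficient condition for a squared slack reformulation forces dual feasibility and strict complementarity. We give a short proof of the full theorem, whose central step is a one-line computation based on the linearized Jordan identity. It needs no expansion into Peirce components, no Peirce multiplication rules and no preliminary reduction to simple algebras. We also shorten the proof of their convergence result for the augmented Lagrangian method.

## 1 Introduction

Our starting point is the *nonlinear symmetric cone problem* (NSCP)

$$\underset{x}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad h(x)=0,\quad g(x)\in\mathcal K. \tag{P1}$$

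The maps $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathcal E$ are of class $C^2$, and $\mathcal K=\{y^2\mid y\in\mathcal E\}$ is the cone of squares of a *Euclidean Jordan algebra* $\mathcal E$. Thus $\mathcal E$ is a finite dimensional real inner product space with a bilinear product $\circ$ and a unit $e$, and all $a,b,w\in\mathcal E$ satisfy

1. $a\circ b=b\circ a$,
2. $a\circ(a^2\circ b)=a^2\circ(a\circ b)$, with $a^2=a\circ a$,
3. $\langle a\circ b,w\rangle=\langle a,b\circ w\rangle$.

A squared slack variable turns (P1) into the nonlinear program (NLP)

$$\underset{x,y}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad h(x)=0,\quad g(x)=y^2. \tag{P2}$$

A multiplier $\lambda$ for the last constraint satisfies $y\circ\lambda=0$, but it may lie outside $\mathcal K$. The main theorem of Lourenço, Fukuda and Fukushima [8, Theorem 3.3] says that if $\langle w^2,\lambda\rangle>0$ for all $w\ne0$ with $y\circ w=0$, then $\lambda\in\mathcal K$ and the ranks of $y$ and $\lambda$ are complementary. The same authors had treated symmetric matrices in [7], and the second order cone case is implicit in Fukuda and Fukushima [5]. Ding and Wright [3] later studied the corresponding necessary conditions for matrices.

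The only proof for general $\mathcal K$ that we know of is the one in [8], which follows the entrywise argument of [7]. It first assumes that $\mathcal E$ is simple. It expands $y\circ\lambda$ into Peirce components and uses the multiplication rules to exclude opposite nonzero eigenvalues of $y$. A second expansion then identifies the solutions of $y\circ w=0$ with a Peirce subalgebra. The conclusion is drawn inside that subalgebra, and the simple blocks are finally reassembled.

We proceed in a different order. Let $c$ be an idempotent attached to a nonzero eigenvalue of $y$, and let $y\circ w=0$. Applying the hypothesis to the single vector $c\circ w$ shows that $c\circ w=0$. Membership, the rank formula and the restriction on the eigenvalues all follow from this fact. Only the last of them involves the blocks of $\mathcal E$.

The other long proof in [8] concerns the augmented Lagrangian method [8, Proposition 7.3]. It rests on a theorem of Bertsekas [2], the differentiability of spectral maps, and a series of Peirce estimates for the square root. We give a direct proof that needs only the continuity of the square root. No result of [7] or [8] is assumed anywhere below.

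Section 2 collects the background, and Section 3 proves the membership criterion. Section 4 derives the optimality conditions, and Section 5 treats the augmented Lagrangian method. Section 6 contains closing comments.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

Write $L_a(w)=a\circ w$. Each $L_a$ is self-adjoint, by properties 1 and 3. We take four basic facts from Faraut and Korányi [4].

**(F1)** [4, Theorem III.1.2] Let $r$ be the rank of $\mathcal E$. Every $a\in\mathcal E$ has a *spectral decomposition* $a=\sum_{i=1}^r\sigma_ic_i$ with uniquely determined real eigenvalues $\sigma_i$. The $c_i$ form a *Jordan frame*: they are primitive idempotents with sum $e$, and $c_i\circ c_j=0$ for $i\neq j$.

**(F2)** [4, Proposition III.1.3] If $c^2=c$, the eigenvalues of $L_c$ belong to $\{0,\tfrac12,1\}$.

**(F3)** [4, Proposition II.1.1] Polarizing property 2 gives, with $[A,B]=AB-BA$,

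$$[L_a,L_{u\circ v}]+[L_u,L_{v\circ a}]+[L_v,L_{a\circ u}]=0 .$$

**(F4)** [4, Proposition III.4.4] The algebra $\mathcal E$ is a direct sum of ideals, called *blocks*, each of which is *simple*, that is, has no nonzero proper ideal.

The rank of $a$ counts its nonzero eigenvalues, and $\operatorname{tr}(a)$ is their sum. As in [8], we use $\langle a,b\rangle=\operatorname{tr}(a\circ b)$, so Jordan frames are orthonormal. By (F1), $a\in\mathcal K$ exactly when all $\sigma_i\ge0$. In that case we put $\sqrt a=\sum_i\sqrt{\sigma_i}\,c_i$.

By (F2), the operators $L_{c_i}$ are positive semidefinite. Their sum is the identity, so

$$\langle w^2,a\rangle=\langle L_aw,w\rangle\ \ge\ (\min_i\sigma_i)\,\|w\|^2 . \tag{2.1}$$

From (F3) we read off the well-known implication

$$a\circ u=a\circ v=0\quad\Longrightarrow\quad L_a\text{ commutes with }L_{u\circ v}. \tag{2.2}$$

Its case $u=v$ is used, for instance, by Shestakov [9, Lemma 2]. Taking $a=c_i$ and $u=v=c_j$ with $j\neq i$ shows that the operators $L_{c_i}$ commute with one another.

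**Lemma 2.1.** *Let $a\in\mathcal K$, and let $w=\sum_j\tau_jd_j$ be a spectral decomposition. If $\langle a,w^2\rangle=0$, then $a\circ d_j=0$ whenever $\tau_j\ne0$.*

*Proof.* We have $0=\sum_j\tau_j^2\langle L_ad_j,d_j\rangle$, and $L_a$ is positive semidefinite by (2.1). ∎

### 2.2 Optimality conditions

This subsection is needed only from Section 4 on. Let $L(x,\mu,\lambda)=f(x)-\langle h(x),\mu\rangle-\langle g(x),\lambda\rangle$. A *KKT triple* of (P1) is a solution of

$$\nabla_xL(x,\mu,\lambda)=0,\qquad h(x)=0,\qquad g(x),\lambda\in\mathcal K,\qquad\langle g(x),\lambda\rangle=0 .$$

By Lemma 2.1 with $a=\lambda$ and $w=\sqrt{g(x)}$, the last equation can be replaced by $g(x)\circ\lambda=0$. *Strict complementarity* means $\operatorname{rank}g(x)+\operatorname{rank}\lambda=r$. A feasible $x$ is *nondegenerate* if

$$\mathbb R^m\times\mathcal E=\{(Jh(x)v,Jg(x)v)\mid v\in\mathbb R^n\}+\{0\}\times\operatorname{lin}\mathcal T_{\mathcal K}(g(x)).$$

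Here $J$ denotes the Jacobian, and $\operatorname{lin}\mathcal T_{\mathcal K}(g(x))$ is the largest subspace in the tangent cone of $\mathcal K$ at $g(x)$.

For (P2), put $z=(x,y)$, $\nu=(\mu,\lambda)$, $F(z)=f(x)$ and $G(z)=(h(x),g(x)-y^2)$. Then

$$JG(z)(v,w)=(Jh(x)v,\ Jg(x)v-2y\circ w).$$

The KKT conditions are $G(z)=0$ and $\nabla F(z)=JG(z)^*\nu$. The latter says that $\nabla_xL(x,\mu,\lambda)=0$ and $y\circ\lambda=0$. The Hessian $H$ of $F-\langle G,\nu\rangle$ at $z$ has the quadratic form

$$(v,w)\mapsto\langle\nabla_x^2L(x,\mu,\lambda)v,v\rangle+2\langle w^2,\lambda\rangle. \tag{2.3}$$

The condition *SOSC-NLP* asks that (2.3) be positive definite on $\ker JG(z)$. At a KKT point it makes $z$ a strict local minimizer of (P2) [10, Theorem 12.6]. For a KKT triple of (P1), *SOSC-NSCP* means SOSC-NLP with $y=\sqrt{g(x)}$.

## 3 The membership criterion

The following lemma is used only for item (b) of the theorem, and only for orthogonal primitive idempotents. That case is [4, Corollary IV.2.4], which [8] quotes without proof. We prove it so that the whole section rests on (F1)–(F4). The statement is in the spirit of the classical elementwise tests for primeness [1].

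**Lemma 3.1.** *If $\mathcal E$ is simple and $a,b\in\mathcal E$ are nonzero, then $L_aL_b\ne0$.*

*Proof.* Let $\mathcal I=\{z\mid L_aL_z=0\}=\{z\mid L_zL_a=0\}$, the two sets being equal by taking adjoints. Let $z\in\mathcal I$ and $u,w\in\mathcal E$, and put $v=a\circ w$. Since $z\circ v=0$, (F3) gives $[L_z,L_{u\circ v}]+[L_v,L_{z\circ u}]=0$. Evaluating at $a$, we get

$$L_{z\circ u}L_a^2w=L_zL_a(u\circ v)-L_{u\circ v}L_zL_ae+L_vL_aL_zu=0 .$$

The self-adjoint operator $L_a$ has the same range as $L_a^2$, so $z\circ u\in\mathcal I$. Thus $\mathcal I$ is an ideal. It does not contain $a$, so $\mathcal I=\{0\}$. ∎

**Theorem 3.2** ([8, Theorem 3.3]). *For an element $\lambda$ of a Euclidean Jordan algebra $\mathcal E$ of rank $r$, conditions (i) and (ii) are equivalent.*

- *(i) $\lambda\in\mathcal K$.*
- *(ii) For some $y\in\mathcal E$ with $y\circ\lambda=0$, we have $\langle w^2,\lambda\rangle>0$ for all nonzero $w\in\ker L_y$.*

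*Every $y$ as in (ii) also has these two properties.*

- *(a) $\operatorname{rank}y+\operatorname{rank}\lambda=r$.*
- *(b) No two nonzero eigenvalues of $y$ from the same block add up to zero.*

*Proof.* $\boxed{(i)\Rightarrow(ii)}$ Take a spectral decomposition $\lambda=\sum_j\tau_jd_j$ and let $y=\sum_{\tau_j=0}d_j$. Then $y\circ\lambda=0$, and all eigenvalues of $\lambda+y$ are positive. For nonzero $w\in\ker L_y$, (2.1) gives $\langle w^2,\lambda\rangle=\langle w^2,\lambda+y\rangle>0$.

$\boxed{(ii)\Rightarrow(i),(a),(b)}$ Put $N=\ker L_y$, so that $\lambda\in N$. Take spectral decompositions

$$y=\sum_{i\in S}\sigma_ic_i,\qquad\lambda=\sum_{j\in T}\tau_jd_j,$$

where $S$ and $T$ index the nonzero eigenvalues and the frame $c_1,\dots,c_r$ is chosen block by block. We claim that

$$c_i\circ w=0\qquad\text{for all }i\in S\text{ and }w\in N. \tag{3.1}$$

Let $u=c_i\circ w$. Since $L_{c_i}$ commutes with $L_y$, we have $u\in N$. By (2.2), $L_{u\circ\lambda}$ then commutes with $L_y$, so $(u\circ\lambda)\circ w\in N$. But $c_i=L_y(c_i/\sigma_i)$ is orthogonal to $N$. Therefore

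$$\langle u^2,\lambda\rangle=\langle c_i\circ w,\,u\circ\lambda\rangle=\langle c_i,\,(u\circ\lambda)\circ w\rangle=0, \tag{3.2}$$

and (ii) forces $u=0$. This proves (3.1).

*Item (i).* Taking $w=\lambda$ in (3.1) gives $\langle c_i,\lambda^2\rangle=0$ for $i\in S$. By Lemma 2.1, $c_i\circ d_j=0$ for $i\in S$ and $j\in T$. For $j\in T$ we thus have $d_j\in N$, and hence $\tau_j=\langle d_j^2,\lambda\rangle>0$. So $\lambda\in\mathcal K$.

*Item (a).* Let $q=e-\sum_{i\in S}c_i-\sum_{j\in T}d_j$. The relations $c_i\circ d_j=0$ give $y\circ q=\lambda\circ q=0$. Hence $q\in N$ and $\langle q^2,\lambda\rangle=0$, so $q=0$. Taking traces yields $r=|S|+|T|$.

*Item (b).* Let $i\neq j$ in $S$ be such that $c_i$ and $c_j$ lie in the same block. The commuting self-adjoint operators $L_{c_1},\dots,L_{c_r}$ have a common eigenbasis. By Lemma 3.1, applied to that block, $L_{c_i}L_{c_j}w\ne0$ for some vector $w$ of this basis. The $r$ eigenvalues at $w$ lie in $\{0,\frac12,1\}$ and sum to $1$, so the $i$th and $j$th equal $\frac12$ and the others vanish. Thus $y\circ w=\frac12(\sigma_i+\sigma_j)w$. Since $c_i\circ w\ne0$, (3.1) shows that $w\notin N$. Hence $\sigma_i+\sigma_j\neq0$. ∎

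The choice of $y$ in the first implication and the vector $w$ in item (b) are the same as in [8]. The relation (3.1) also appears there in an equivalent form, but as a consequence of (b) and of the two Peirce expansions. The new step is (3.2), which yields (3.1) directly and makes (i) and (a) independent of (b).

## 4 KKT points and second order conditions

We now recover the main consequences drawn in Sections 4–6 of [8].

**Proposition 4.1.** *If a KKT point $(x,y,\mu,\lambda)$ of (P2) satisfies SOSC-NLP, then $(x,\mu,\lambda)$ is a strictly complementary KKT triple of (P1).*

*Proof.* Setting $v=0$ in (2.3) gives condition (ii) of Theorem 3.2. So $\lambda\in\mathcal K$ and $\operatorname{rank}g(x)=\operatorname{rank}y=r-\operatorname{rank}\lambda$. Also $\langle g(x),\lambda\rangle=\langle y,y\circ\lambda\rangle=0$. ∎

**Lemma 4.2.** *The map $a\mapsto\sqrt a$ is continuous on $\mathcal K$.*

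*Proof.* If $a\in\mathcal K$, $\|a\|\le R$ and $p$ is a real polynomial, then (F1) gives

$$\|\sqrt a-p(a)\|\le\sqrt r\,\max_{0\le t\le R}|\sqrt t-p(t)| .$$

By the Weierstrass theorem, the square root is therefore a uniform limit of polynomial maps on bounded subsets of $\mathcal K$. ∎

**Proposition 4.3.** *Let $(x,\mu,\lambda)$ be a KKT triple of (P1), and put $y=\sqrt{g(x)}$, $z=(x,y)$ and $\nu=(\mu,\lambda)$.*

- *(i) The pair $(z,\nu)$ is a KKT point of (P2).*
- *(ii) Under SOSC-NSCP, $x$ is a strict local minimizer of (P1) and strict complementarity holds.*
- *(iii) If $x$ is nondegenerate, then $JG(z)$ is surjective.*

*Proof.* (i) Since $\langle\lambda,y^2\rangle=0$, Lemma 2.1 gives $\lambda\circ y=0$.

(ii) The point $z$ is a strict local minimizer of (P2). By Lemma 4.2, the map $x'\mapsto(x',\sqrt{g(x')})$ sends feasible points near $x$ to feasible points near $z$. So $x$ is a strict local minimizer of (P1). Proposition 4.1 gives strict complementarity.

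(iii) It suffices to show that $\operatorname{lin}\mathcal T_{\mathcal K}(y^2)$ lies in the range of $L_y$, which is $(\ker L_y)^\perp$. Let $w\in\ker L_y$ have spectral decomposition $\sum_j\tau_jd_j$. Then $\langle y,w^2\rangle=0$, so Lemma 2.1 gives $y\circ d_j=0$ whenever $\tau_j\ne0$. For these $j$, the functional $\langle d_j,\cdot\rangle$ is nonnegative on $\mathcal K$ and vanishes at $y^2$. It is therefore nonnegative on $\mathcal T_{\mathcal K}(y^2)$ and zero on $\operatorname{lin}\mathcal T_{\mathcal K}(y^2)$. Hence $w$ is orthogonal to that subspace. ∎

If $x$ is a nondegenerate local minimizer, then (i), (iii) and the second order necessary condition for NLPs [10, Theorem 12.5] make (2.3) nonnegative on $\ker JG(z)$. This is the necessary condition of [8].

## 5 Convergence of the augmented Lagrangian method

### 5.1 The two augmented Lagrangians

Let $[a]_+$ be the projection of $a$ onto $\mathcal K$. Since $\mathcal K$ is self-dual [4, Theorem III.2.1], Moreau's decomposition reads $a=[a]_+-[-a]_+$. For $\rho>0$, the augmented Lagrangians of (P2) and (P1) are

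$$\mathfrak L^{\rm Slack}_\rho(z,\nu)=f(x)+\frac{\|\nu-\rho G(z)\|^2-\|\nu\|^2}{2\rho},$$

$$\mathfrak L^{\rm Sym}_\rho(x,\nu)=f(x)+\frac{\|\mu-\rho h(x)\|^2+\|[\lambda-\rho g(x)]_+\|^2-\|\nu\|^2}{2\rho}.$$

We eliminate the slack variable as in [2, 8]. Minimizing the first function over $y$ means bringing $y^2$ as close as possible to $g(x)-\lambda/\rho$. A minimizer, and the resulting multiplier update, are

$$y=\sqrt{[g(x)-\lambda/\rho]_+},\qquad \eta:=\nu-\rho G(x,y)=\big(\mu-\rho h(x),\ [\lambda-\rho g(x)]_+\big). \tag{5.1}$$

Consequently,

$$\mathfrak L^{\rm Sym}_\rho(x,\nu)=\min_y\mathfrak L^{\rm Slack}_\rho(x,y,\nu). \tag{5.2}$$

### 5.2 The convergence result

**Proposition 5.1** ([8, Proposition 7.3]). *Let $(x^*,\mu^*,\lambda^*)$ be a KKT triple of (P1) satisfying SOSC-NSCP and nondegeneracy, and let $\nu^*=(\mu^*,\lambda^*)$. There are $\delta,\epsilon,M,\bar\rho>0$ with the following properties. For each $(\nu,\rho)$ in*

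$$D=\{(\mu,\lambda,\rho)\mid\|\mu-\mu^*\|+\|\lambda-\lambda^*\|<\delta\rho,\ \ \rho\ge\bar\rho\},$$

*the function $\mathfrak L^{\rm Sym}_\rho(\cdot,\nu)$ has exactly one minimizer $x(\nu,\rho)$ over the closed ball $B$ with center $x^*$ and radius $\epsilon$, and it lies in the interior of $B$. The map $x(\cdot,\cdot)$ is $C^1$ in the interior of $D$. If $\eta(\nu,\rho)$ is the update (5.1) at $x(\nu,\rho)$, then throughout $D$,*

$$\|x(\nu,\rho)-x^*\|\le\frac M\rho\|\nu-\nu^*\|,\qquad\|\eta(\nu,\rho)-\nu^*\|\le\frac M\rho\|\nu-\nu^*\| .$$

*Proof.* Put $z^*=(x^*,\sqrt{g(x^*)})$. By Proposition 4.3, $(z^*,\nu^*)$ is a KKT point of (P2) and $A=JG(z^*)$ is surjective. The same proposition lets us fix $\epsilon$ so that $x^*$ is the only feasible $x\in B$ with $f(x)\le f(x^*)$.

*A smooth branch of stationary points.* Following Bertsekas [2, proof of Proposition 2.4], we use the parameters $t=1/\rho$ and $s=(\nu-\nu^*)/\rho$. Consider the system

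$$\nabla F(z)-JG(z)^*\eta=0,\qquad G(z)+t(\eta-\nu^*)=s. \tag{5.3}$$

For $t>0$, it says that $\eta=\nu-\rho G(z)$ and that $z$ is stationary for $\mathfrak L^{\rm Slack}_\rho(\cdot,\nu)$. For $s=0$ and any real $t$, it is solved by $(z^*,\nu^*)$.

At that solution and $t=0$, the derivative in $(z,\eta)$ is $(d,\xi)\mapsto(Hd-A^*\xi,Ad)$. A vector in its kernel has $Ad=0$ and $\langle Hd,d\rangle=0$. So $d=0$ by SOSC-NSCP, and then $\xi=0$ because $A^*$ is injective.

The implicit function theorem gives a neighborhood $U$ of $(z^*,\nu^*)$ and an open ball $W$ around $(0,0)$ such that, for $(t,s)\in W$, (5.3) has exactly one solution $(\hat z,\hat\eta)(t,s)$ in $U$. This solution is $C^1$. After shrinking $W$, its derivative is bounded by some $M$. Since it equals $(z^*,\nu^*)$ when $s=0$,

$$\|(\hat z,\hat\eta)(t,s)-(z^*,\nu^*)\|\le M\|s\| . \tag{5.4}$$

*All minimizers lie on this branch.* Take any sequence $(\nu_k,\rho_k)$ with $\rho_k>0$ and $(t_k,s_k)\to(0,0)$. Let $x_k$ be any minimizer of $\mathfrak L^{\rm Sym}_{\rho_k}(\cdot,\nu_k)$ over the compact set $B$, and define $z_k=(x_k,y_k)$ and $\eta_k$ by (5.1). For large $k$, write $(\hat x_k,\hat y_k,\hat\eta_k)=(\hat z,\hat\eta)(t_k,s_k)$. Eventually $\hat x_k\in B$, so minimality and (5.2) give

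$$f(x_k)+\tfrac{t_k}2\|\eta_k\|^2\ \le\ f(\hat x_k)+\tfrac{t_k}2\|\hat\eta_k\|^2\ \longrightarrow\ f(x^*).$$

As $f$ is bounded on $B$, the numbers $t_k\|\eta_k\|^2$ are bounded. Hence $t_k\eta_k\to0$ and $G(z_k)=s_k-t_k(\eta_k-\nu^*)\to0$. Since $\mathcal K$ is closed, every cluster point of $(x_k)$ is feasible, and its objective value is at most $f(x^*)$. Therefore $x_k\to x^*$. Also $\nu_k/\rho_k=s_k+t_k\nu^*\to0$, so (5.1) and Lemma 4.2 give $z_k\to z^*$.

For large $k$, the point $x_k$ is interior to $B$. By (5.2), $z_k$ is then an unconstrained local minimizer of $\mathfrak L^{\rm Slack}_{\rho_k}(\cdot,\nu_k)$, so $(z_k,\eta_k)$ solves (5.3). Since $JG(z_k)^*$ converges to the injective map $A^*$, the first equation of (5.3) forces $\eta_k\to\nu^*$. So $(z_k,\eta_k)$ eventually lies in $U$ and equals $(\hat z,\hat\eta)(t_k,s_k)$.

The sequence and the minimizers were arbitrary, and on $D$ we have $0<t\le1/\bar\rho$ and $\|s\|<\delta$. Hence, for small $\delta$ and large $\bar\rho$, every minimizer with parameters in $D$ is interior to $B$ and satisfies $(z,\eta)=(\hat z,\hat\eta)(t,s)$. This gives uniqueness and continuous differentiability, and (5.4) gives both estimates. ∎

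The use of slack variables to prove such a result for semidefinite constraints goes back to Sun, Sun and Zhang [11, Theorem 3]. Convergence rates without strict complementarity are obtained by other methods in [11] and by Kanzow and Steck [6].

## 6 Concluding remarks

In Theorem 3.2, membership and the rank formula use only (F1)–(F3). The decomposition into blocks and Lemma 3.1 serve item (b) alone.

The passage from (3.2) to $u=0$ shows why the inequality in (ii) has to be strict. Among $2\times2$ symmetric matrices, take

$$y=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\lambda=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $\ker L_y$ is spanned by $\lambda$, and $\langle w^2,\lambda\rangle$ vanishes on it, although $\lambda\notin\mathcal K$. Opposite eigenvalues are also the obstruction that Ding and Wright [3] identify for second order necessary conditions.
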